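# Amortizing the Newton systems of homogeneous cone programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized primal-dual path-following algorithm for homogeneous cone programming is described. Let the cone have dimension $n$ and rank $r$, and let its $T$-algebra be given by $\tau$ nonzero structure constants. Started near the central path, the algorithm reduces the duality gap by a factor $\varepsilon$ in $O(\sqrt r\log\frac1\varepsilon)$ iterations. Its expected number of exact arithmetic operations is at most
$$n^{o(1)}\big(n^\omega+n^{5/2-\alpha/2}+\sqrt r\,(n^2+\tau)\big)\log\tfrac1\varepsilon ,$$
where $\omega$ and $\alpha$ are the exponent and dual exponent of matrix multiplication. Solving every Newton system afresh gives the term $\sqrt r\,n^\omega$ instead. The analysis rests on a weighted barrier with parameter at most $3r$ whose Hessian varies slowly in Frobenius norm.

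**Key words.** homogeneous cone programming, $T$-algebra, primal-dual interior-point algorithm, inverse maintenance

**AMS subject classifications.** 90C25, 90C51, 68Q25

## 1. Introduction

Chua [6] used Vinberg's $T$-algebras [29] to design primal-dual algorithms for linear optimization over any homogeneous cone. For a cone of rank $r$, his short-step and predictor-corrector algorithms need $O(\sqrt r\log\frac1\varepsilon)$ iterations. Later work on nonsymmetric cones supplied symmetric scalings, larger classes of cones and simpler algorithms [8, 20, 23, 26], without lowering this bound.

Each iteration of these methods solves a new linear system. Let $n$ be the dimension of the cone, and let $\tau$ be the number of nonzero structure constants of its $T$-algebra. In the worst case, a direct implementation of [6] spends about $\sqrt r\,(n^\omega+\tau)$ operations to halve the duality gap.

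For special cones, much of this work can be shared between iterations. The idea goes back to Karmarkar [15]. Linear programs can now be solved in matrix multiplication time [7, 14], and there are related results for products of low-dimensional sets [17], second-order cones [31] and semidefinite programs with many constraints [12, 25]. These algorithms use separability or the spectral structure of the cone. A general homogeneous cone has neither.

The remaining approaches are at least cubic, or nearly so. Cutting-plane methods [13] and the quasi-Newton interior-point method of Vladu [30] give bounds of order $n^3$. The semidefinite representation of a homogeneous cone [5] can have order $n$, and the bounds of [25] for that size exceed $n^{2.89}$.

This paper keeps the cones, the starting assumption and the iteration bound of [6], and lowers the total cost. In exact real arithmetic, up to a factor $n^{o(1)}$, the expected cost per halving becomes
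$$n^\omega+n^{5/2-\alpha/2}+\sqrt r\,(n^2+\tau); \tag{1.1}$$
see Theorem 2 and Corollary 1. To our knowledge, this is the first improvement on $\sqrt r\,n^\omega$ with exponent below $2.89$ that applies to all homogeneous cones.

To illustrate (1.1), suppose $\tau=O(n^2)$.

- The bounds $\omega<2.372$ [1] and $\alpha>0.321$ [28] give $n^{2.372}+n^2\sqrt r$.
- The bounds $\omega\le 9/4$ and $\alpha\ge1/2$ from recent preprints [2, 22, 27] give $n^{9/4}+n^2\sqrt r$.

With the latter bounds, the factor saved is $\min\{\sqrt r,n^{1/4}\}$. For $r\le\sqrt n$, a whole halving then costs as much as one dense Newton system, as was known for semidefinite programming [12, 25]. We do not improve the specialized bounds cited above, and for linear programming (1.1) is weaker than they are.

There are two ingredients. The first is a reweighting of the optimal barrier, for which we bound the relative change of the Hessian in Frobenius norm. This type of bound is the strong self-concordance of Laddha, Lee and Vempala [16]. For the canonical barrier, whose parameter is $n$, it expresses the nonpositivity of a Ricci curvature; see Hildebrand [11]. Trading one barrier property against another in this way follows the hybrid volumetric barriers [3]. What is new here is a bound for every homogeneous cone with parameter only $O(r)$, obtained from the axioms of a $T$-algebra.

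The second ingredient maintains nearly orthonormal bases of the primal and dual subspaces, using only products with the Hessian and its inverse. The closest earlier work is [30], where strong self-concordance controls a sequence of rank-one preconditioner updates. We make the updates in blocks. The procedure combines the block BFGS formula [24], randomized subspace iteration [10], and a dyadic schedule as in [18].

Section 2 recalls $T$-algebras and fixes the cost model. Section 3 studies the weighted barriers and their central paths. Section 4 shows how the bases are maintained. Section 5 gives the algorithm and its complexity.

## 2. Homogeneous cone programming

Let $\mathcal K$ be an open homogeneous cone with open dual cone $\mathcal K^\sharp$, and let $\mathcal L$ be a linear subspace. We consider the pair
$$\inf\{\langle\hat s,x\rangle: x\in(\mathcal L+\hat x)\cap\operatorname{cl}\mathcal K\},\qquad \inf\{\langle\hat x,s\rangle: s\in(\mathcal L^\perp+\hat s)\cap\operatorname{cl}\mathcal K^\sharp\}.$$
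A feasible pair $(x,s)$ is *strictly feasible* if it lies in $\mathcal K\times\mathcal K^\sharp$. Its duality gap is $\langle x,s\rangle$.

**2.1. $T$-algebras.** We follow the conventions of [6, §2.1]. The cone comes from a $T$-algebra $\mathfrak A=\bigoplus_{i,j=1}^r\mathfrak A_{ij}$ with involution $*$. Its blocks multiply like matrix entries, $\mathfrak A_{ij}^*=\mathfrak A_{ji}$, and $\mathfrak A_{ii}=\mathbb Re_i$. The unit is $e=\sum_ie_i$, and we write $a_{ii}=\rho_i(a)e_i$.

The blocks are orthogonal for the inner product $\langle a,b\rangle=\sum_i\rho_i(a^*b)$, and the involution is an isometry. By [6, Remark 5 and Theorem 2],
$$\langle ab,c\rangle=\langle b,a^*c\rangle=\langle a,cb^*\rangle,\qquad \|ab\|\le\|a\|\,\|b\|. \tag{2.1}$$
The algebra need not be associative, but Axiom VII of [6] states that
$$a_{ij}(b_{jk}b_{lk}^*)=(a_{ij}b_{jk})b_{lk}^*\qquad(i\le j\le k,\ l\le k). \tag{2.2}$$

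The upper triangular elements with positive diagonal form a group $\mathfrak T_{++}$. The map $t\mapsto tt^*$ is a diffeomorphism from this group onto $\mathcal K$, an open subset of $\mathfrak H=\{a:a=a^*\}$. We denote its inverse by $x\mapsto u_x$. Put
$$n_{ij}=\dim\mathfrak A_{ij},\qquad n_i=\sum_{j=1}^rn_{ij},\qquad n=\dim\mathfrak H=\sum_{i\le j}n_{ij}.$$
Then $n_i\le n$ and $\sum_in_i\le2n$. We assume $n\ge2$.

**2.2. Quadratic representations.** For $a\in\mathfrak H$, let $\underline a$ be the lower triangular element with $\underline a+\underline a^*=a$. For $t\in\mathfrak T_{++}$, the quadratic representation is the linear map
$$Q_t(a)=t(\underline a\,t^*)+(t\,\underline a^*)t^*. \tag{2.3}$$
It satisfies $Q_t(uu^*)=(tu)(tu)^*$ and $Q_tQ_u=Q_{tu}$ for $u\in\mathfrak T_{++}$ [6, §2.2]. Its adjoint $Q_t^{\mathsf T}$ is also written $Q_{t^*}$.

Reversing the order of the indices gives a $T$-algebra for $\mathcal K^\sharp$ [6, §2.3]. Thus $s\in\mathcal K^\sharp$ has a lower triangular factor $l_s$, with $s=l_sl_s^*$. The algorithms of [6] start from a strictly feasible pair and a number $\mu>0$ that satisfy
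$$\|Q_{l_s^*}(x)-\mu e\|\le\mu/\sqrt2 . \tag{2.4}$$
We make the same assumption. The reversal lets us exchange the two problems without changing $n$, $r$ or $\tau$. We make this exchange once and for all, so that (2.4) becomes
$$\|Q_{u_x}^{\mathsf T}(s)-\mu e\|\le\mu/\sqrt2 . \tag{2.5}$$

**2.3. The cost model.** Exact real arithmetic operations, comparisons, square roots and standard Gaussian samples have unit cost. Fix orthonormal bases $\mathcal B_{ij}$ of $\mathfrak A_{ij}$ with $\mathcal B_{ji}=\mathcal B_{ij}^*$ and $\mathcal B_{ii}=\{e_i\}$. They identify $\mathfrak H$ with $\mathbb R^n$. The cone is given by the $\tau$ nonzero structure constants of $\mathfrak A$ in these bases. The subspace $\mathcal L$ is given by a basis or by independent equations.

Let $\omega(1,1,a)$ be the exponent of multiplying an $n\times n$ matrix by an $n\times n^a$ matrix. Put $\omega=\omega(1,1,1)$, and let $\alpha$ be the largest $a\le1$ with $\omega(1,1,a)=2$. The exponent is unchanged when the three dimensions are permuted, and it is convex and $1$-Lipschitz in $a$ [4, 19]. Hence, for fixed $\zeta>0$ and all $1\le k\le n$, a product of format $(n,n,k)$, in any order, costs $O(M(k))$, where
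$$M(k)=n^{\omega(1,1,\log_nk)+\zeta}.$$
By the usual block recursions [4], the Cholesky factor of a $k\times k$ positive definite matrix and its inverse also cost $O(M(k))$. Bases of $\mathcal L$ and $\mathcal L^\perp$ cost $O(M(n))$.

**Proposition 1.** *Given $x\in\mathcal K$, one can compute $u_x$ and $u_x^{-1}$ in $O(n^2+\tau)$ operations. At the same cost one can write each of $Q_{u_x}$ and $Q_{u_x}^{-1}$ as a product of $O(1)$ explicit matrices with at most $2n$ rows and columns.*

*Proof.* The entries of $u=u_x$ are found for $j=r,\dots,1$ from
$$\rho_j(u)^2=\rho_j(x)-\sum_{k>j}\|u_{jk}\|^2,\qquad \rho_j(u)\,u_{ij}=x_{ij}-\sum_{k>j}u_{ik}u_{jk}^*\quad(i<j).$$
The inverse is found by back substitution. Both recursions use each structure constant $O(1)$ times. The matrix of left or right multiplication by a given element is assembled in one pass over the structure constants. Now use (2.3), whose second term is the involution of its first. ∎

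*Remark 1.* We have
$$\tau\le\sum_{i,j,k}n_{ij}n_{jk}n_{ki}\le\Big(\sum_{i,j}n_{ij}^2\Big)^{3/2}\le\big(2n\max_{i,j} n_{ij}\big)^{3/2}.$$
Thus $\tau=O(n^2)$ whenever all $n_{ij}=O(n^{1/3})$. An example is the nonsymmetric homogeneous cone
$$\Big\{(X,Y_1,\dots,Y_p,z): z\in\mathbb R^p_{++},\ X\succ\sum_{k=1}^pY_kY_k^{\mathsf T}/z_k\Big\},$$
where all matrices are $p\times p$ and $X$ is symmetric. It has $r=2p$, $n=\Theta(p^3)$ and $n_{ij}\le p$.

## 3. Weighted primal-dual central paths

**3.1. Weighted barriers.** For $1\le\gamma\le\sqrt r$, define
$$w_i=\max\{1,\gamma^2n_i/n\},\qquad f_\gamma(x)=-\sum_{i=1}^rw_i\log\rho_i(u_x)^2 .$$
Since all $w_i\ge1$, this is a logarithmically homogeneous self-concordant barrier [6, §3.1]. Its parameter is
$$\vartheta=\sum_iw_i\le r+2\gamma^2\le3r .$$
For $\gamma=1$ all weights equal $1$, and we have the optimal barrier used in [6].

Write $H(x)=\nabla^2f_\gamma(x)$, $\|h\|_x^2=\langle h,H(x)h\rangle$ and $(\|g\|_x^*)^2=\langle g,H(x)^{-1}g\rangle$. We use the following standard facts [21, Chapter 2]. If $\|h\|_x\le\chi<1$, then $x+h\in\mathcal K$ and
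$$(1-\chi)^2H(x)\preceq H(x+h)\preceq(1-\chi)^{-2}H(x), \tag{3.1}$$
$$\|\nabla f_\gamma(x+h)-\nabla f_\gamma(x)-H(x)h\|_x^*\le\chi^2/(1-\chi). \tag{3.2}$$
Moreover, $\langle\nabla f_\gamma(x),x\rangle=-\vartheta$ and $\|x\|_x=\|\nabla f_\gamma(x)\|_x^*=\sqrt\vartheta$. Finally, $\|s+\nabla f_\gamma(x)\|_x^*<1$ implies $s\in\mathcal K^\sharp$.

Let $w=\sum_iw_ie_i$, and define the diagonal operator $D$ by $(Da)_{ij}=w_{\min(i,j)}a_{ij}$.

**Proposition 2.** *For $x\in\mathcal K$ and $u=u_x$,*
$$\nabla f_\gamma(x)=-Q_u^{-\mathsf T}w,\qquad H(x)=Q_u^{-\mathsf T}DQ_u^{-1}.$$

*Proof.* We have $f_\gamma(Q_uy)=f_\gamma(y)+f_\gamma(uu^*)$, so it suffices to compute both derivatives at $e$. Let $h\in\mathfrak H$, and put $z=\underline h^*$ and $u(\sigma)=u_{e+\sigma h}$. Then $u'(0)=z$, which gives $\nabla f_\gamma(e)=-w$ and hence the first formula.

By (2.3), the derivative of $Q_{u(\sigma)}$ at $\sigma=0$ is
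$$Z:a\mapsto za+az^*. \tag{3.3}$$
Differentiating the first formula and using (2.1) gives $H(e)h=Z^{\mathsf T}w=z^*w+wz=Dh$. ∎

**3.2. Variation of the Hessian.** For $c\in\mathfrak A_{ik}$ and any index $j$, put
$$\Gamma_j(c)=\sum_{b\in\mathcal B_{kj}}\|cb\|^2 .$$
This is the squared Frobenius norm of the map $b\mapsto cb$ from $\mathfrak A_{kj}$ to $\mathfrak A_{ij}$. By (2.1) that map has norm at most $\|c\|$, so
$$\Gamma_j(c)\le\min\{n_{ij},n_{kj}\}\,\|c\|^2 . \tag{3.4}$$
For the indices between $i$ and $k$, this estimate is too weak, since there may be many of them with small $n_j$. The next lemma uses (2.2) to treat them together.

**Lemma 1.** *If $i<k$ and $c\in\mathfrak A_{ik}$, then*
$$\sum_{i<j<k}\frac{\Gamma_j(c)}{n_j}\le\|c\|^2 .$$

*Proof.* Throughout, $j$ and $l$ lie strictly between $i$ and $k$. Define $P_j:\mathfrak A_{ij}\otimes\mathfrak A_{jk}\to\mathfrak A_{ik}$ by $P_j(a\otimes b)=ab$. By (2.1),
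$$\|P_j^{\mathsf T}c\|^2=\sum_{a\in\mathcal B_{ij},\,b\in\mathcal B_{jk}}\langle cb^*,a\rangle^2=\Gamma_j(c).$$
Hence $\|P_j\|^2\le n_{jk}$ by (3.4).

Let $j\ne l$, and take $a\in\mathfrak A_{ij}$, $b\in\mathfrak A_{jk}$, $\tilde a\in\mathfrak A_{il}$ and $\tilde b\in\mathfrak A_{lk}$. Since $b$ and $\tilde b$ are different components of the element $b+\tilde b$, identity (2.2) gives $(ab)\tilde b^*=a(b\tilde b^*)$. Expanding $b\tilde b^*$ in the basis $\mathcal B_{jl}$ and using (2.1), we get
$$\langle ab,\tilde a\tilde b\rangle=\langle a(b\tilde b^*),\tilde a\rangle=\sum_{g\in\mathcal B_{jl}}\langle ag,\tilde a\rangle\,\langle g^*b,\tilde b\rangle .$$
So $P_l^{\mathsf T}P_j$ is a sum of $n_{jl}$ tensor products of the contractions $a\mapsto ag$ and $b\mapsto g^*b$. Therefore $\|P_l^{\mathsf T}P_j\|\le n_{jl}$.

For any tensors $y_j$, the inequality $2\|y_j\|\|y_l\|\le\|y_j\|^2+\|y_l\|^2$ now yields
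$$\Big\|\sum_jP_jy_j\Big\|^2\le\sum_j\Big(n_{jk}+\sum_{l\ne j}n_{jl}\Big)\|y_j\|^2\le\sum_jn_j\|y_j\|^2 .$$
Take $y_j=P_j^{\mathsf T}c/n_j$, and let $\Sigma$ be the sum in the statement. Then $\sum_jn_j\|y_j\|^2=\Sigma$, and
$$\Sigma=\Big\langle c,\sum_jP_jy_j\Big\rangle\le\|c\|\sqrt\Sigma .\qquad∎$$

**Theorem 1** (slow variation of the Hessian). *Let $x\in\mathcal K$ and $h\in\mathfrak H$, and let $H'(x;h)$ be the derivative of $H$ along $h$. Then*
$$\big\|H(x)^{-1/2}H'(x;h)H(x)^{-1/2}\big\|_F\le\frac{5\sqrt n}{\gamma}\,\|h\|_x .$$

*Proof.* Both sides are unchanged when $Q_t$ is applied to $x$ and $h$, so let $x=e$. Equip $\mathfrak A$ with the norm
$$\|a\|_w^2=\sum_{i,j}w_{\min(i,j)}\|a_{ij}\|^2,$$
which agrees with $\|\cdot\|_e$ on $\mathfrak H$. Let $\|\cdot\|_{F,w}$ be the associated Frobenius norm of operators.

With $z=\underline h^*$ and $Z$ as in (3.3), Proposition 2 gives $H'(e;h)=-(Z^{\mathsf T}D+DZ)$. The left side in the theorem is therefore at most $2\|Z\|_{F,w}$. Let $\Lambda:\mathfrak A\to\mathfrak A$ be left multiplication by $z$. For $a\in\mathfrak H$ we have $Za=\Lambda a+(\Lambda a)^*$, and the involution preserves $\|\cdot\|_w$. Hence $\|Z\|_{F,w}\le2\|\Lambda\|_{F,w}$.

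For $b\in\mathfrak A_{kj}$, the terms of $zb=\sum_{i\le k}z_{ik}b$ lie in different blocks. Thus
$$\|\Lambda\|_{F,w}^2=\sum_{i\le k}\sum_j\frac{w_{\min(i,j)}}{w_{\min(k,j)}}\,\Gamma_j(z_{ik})
\le\sum_{i\le k}w_i\Big[\sum_{j\le i}\frac{\Gamma_j(z_{ik})}{w_i}+\sum_{i<j<k}\frac{\Gamma_j(z_{ik})}{w_j}+\sum_{j\ge k}\frac{\Gamma_j(z_{ik})}{w_k}\Big].$$
Since $w_j\ge\gamma^2n_j/n$ for every $j$, each of the three inner sums is at most $(n/\gamma^2)\|z_{ik}\|^2$. This follows from (3.4) for the first and third, and from Lemma 1 for the second. Finally $\|z\|_w^2\le\frac12\|h\|_w^2$, and $4\sqrt{3/2}<5$. ∎

*Remark 2.* For $\gamma=\sqrt r$, the barrier has parameter at most $3r$, and the coefficient in Theorem 1 is $5\sqrt{n/r}$. Both are best possible up to constants. Every logarithmically homogeneous self-concordant barrier for $\mathcal K$ has $\vartheta\ge r$ [9]. It also satisfies $H'(x;x)=-2H(x)$, so its coefficient is at least $2\sqrt{n/\vartheta}$.

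The weights are needed. On the product of a second-order cone and an orthant, each of dimension $n/2$, we have $n/r\le2$. Yet the unweighted barrier has coefficient at least $\sqrt n$, as one sees by taking for $h$ the second-order component of $x$.

**3.3. Tracing the central paths.** For $x\in\mathcal K$, $s\in\mathfrak H$ and $\mu>0$, put $\psi=s/\mu+\nabla f_\gamma(x)$ and
$$d_\gamma(x,s;\mu)=\|\psi\|_x^*=\big\|D^{-1/2}\big(Q_{u_x}^{\mathsf T}s/\mu-w\big)\big\| . \tag{3.5}$$
The weighted central path consists of the feasible pairs with $\psi=0$. Condition (2.5) says that $d_1\le1/\sqrt2$. By §3.1, $d_\gamma<1$ implies $s\in\mathcal K^\sharp$, and
$$|\langle x,s\rangle/\mu-\vartheta|\le\sqrt\vartheta\,d_\gamma(x,s;\mu). \tag{3.6}$$

**Definition 1** (nearly orthonormal basis). *Let $\mathcal V$ be a subspace and $H\succ0$. A matrix $G$ is $\theta$-orthonormal for $(\mathcal V,H)$ if its columns are a basis of $\mathcal V$ and $\|G^{\mathsf T}HG-I\|\le\theta$. It is exact if $\theta=0$.*

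Write $H=H(x)$. Let $G$ and $G_\perp$ be $\theta$-orthonormal for $(\mathcal L,H)$ and $(\mathcal L^\perp,H^{-1})$, respectively. Our search direction is
$$\Delta_x=-GG^{\mathsf T}\psi\in\mathcal L,\qquad \Delta_s=-\mu\,G_\perp G_\perp^{\mathsf T}H^{-1}\psi\in\mathcal L^\perp . \tag{3.7}$$
For exact bases this is the usual Newton direction for $\psi=0$; cf. [23].

**Lemma 2.** *Let $\delta=d_\gamma(x,s;\mu)$, $0<\xi\le1$ and $\chi=\xi(1+\theta)\delta<1$. Then $\|\xi\Delta_x\|_x\le\chi$ and*
$$d_\gamma(x+\xi\Delta_x,s+\xi\Delta_s;\mu)\le\frac{(1-\xi+\xi\theta)\delta}{1-\chi}+\frac{\chi^2}{(1-\chi)^2}.$$
*In particular:*

1. *If $\theta=0$, $\xi=1/10$ and $\delta\le1/\sqrt2$, the new value is at most $0.98\,\delta$.*
2. *If $\theta\le1/8$, $\xi=1$ and $\delta\le1/8$, then $\|\Delta_x\|_x\le9/64$ and the new value is at most $1/20$.*

*Proof.* The matrix $W=[H^{1/2}G,\ H^{-1/2}G_\perp]$ is square. Since $G^{\mathsf T}G_\perp=0$, we have $\|WW^{\mathsf T}-I\|=\|W^{\mathsf T}W-I\|\le\theta$. It follows that $\|\Delta_x\|_x\le(1+\theta)\delta$. It also follows that $g=\psi+H\Delta_x+\Delta_s/\mu$ satisfies
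$$\|g\|_x^*=\|(I-WW^{\mathsf T})H^{-1/2}\psi\|\le\theta\delta .$$
The new residual is
$$(1-\xi)\psi+\xi g+\big[\nabla f_\gamma(x+\xi\Delta_x)-\nabla f_\gamma(x)-\xi H\Delta_x\big].$$
Bound the bracket by (3.2), and pass to the norm at the new point by (3.1). The two special cases follow by substitution. ∎

**Lemma 3.** *Suppose $d_\gamma(x,s;\mu)\le1/20$. Then the proximity measure is at most $1/8$ after either of the following changes.*

1. *$\mu$ is divided by $1+1/N$, where $N\ge25\sqrt r$.*
2. *$\gamma$ is increased by at most $1/40$, to a value at most $\sqrt r$.*

*Proof.* In the first case the new residual is $(1+1/N)\psi-\nabla f_\gamma(x)/N$. Its norm is at most $1.04/20+\sqrt3/25<1/8$.

In the second case, let $\tilde w_i$ be the new weights. Then
$$0\le\sqrt{\tilde w_i}-\sqrt{w_i}\le\tfrac1{40}\sqrt{n_i/n}.$$
The entries of $D$ do not decrease. By (3.5), the new measure is therefore at most
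$$\frac1{20}+\Big(\sum_i\frac{(\tilde w_i-w_i)^2}{\tilde w_i}\Big)^{1/2}\le\frac1{20}+2\Big(\sum_i\big(\sqrt{\tilde w_i}-\sqrt{w_i}\big)^2\Big)^{1/2}\le\frac{1+\sqrt2}{20}<\frac18 .\qquad∎$$

## 4. Maintaining nearly orthonormal bases

This section makes no reference to the cone. The *length* of a piecewise smooth path $H(\sigma)$ of positive definite matrices is
$$\int\|H^{-1/2}H'H^{-1/2}\|_F\,d\sigma .$$
The squared integrand is $\operatorname{tr}\big((H^{-1}H')^2\big)$. So the length is unchanged by inversion and by a fixed congruence.

For an $m\times m$ matrix $A\succ0$ with eigenvalues $\lambda_i$, and for $a\ge0$, put
$$\Phi_a(A)=\Big(\sum_{i=1}^m\max\{|\log\lambda_i|-a,0\}^2\Big)^{1/2}.$$
Thus $\Phi_a(A)=0$ exactly when the spectrum of $A$ lies in $I_a=[\exp(-a),\exp(a)]$.

**Lemma 4.** *If $H_0$ and $H_1$ are joined by a path of length at most $\ell$, and $G$ has full column rank, then*
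$$\Phi_a(G^{\mathsf T}H_1G)\le\Phi_a(G^{\mathsf T}H_0G)+\ell .$$

*Proof.* Put $A=G^{\mathsf T}HG$ along the path. The matrix $H^{1/2}GA^{-1/2}$ has orthonormal columns, so $A^{-1/2}A'A^{-1/2}$ is a compression of $H^{-1/2}H'H^{-1/2}$. Hence the path $A$ has length at most $\ell$.

In an eigenbasis of $A$, the entries of $(\log A)'$ are $A'_{ij}$ divided by the logarithmic mean of $\lambda_i$ and $\lambda_j$. That mean is at least $\sqrt{\lambda_i\lambda_j}$. So $\log A$ moves by at most $\ell$ in Frobenius norm. Finally, $\Phi_a(A)$ is the Frobenius distance from $\log A$ to the set of symmetric matrices of spectral norm at most $a$. ∎

**4.1. Deflation.** Let $A=G^{\mathsf T}HG$, and let $U$ be an $m\times k$ matrix with orthonormal columns. Choose a square matrix $C$ with $C^{\mathsf T}U^{\mathsf T}AUC=I$, and put $\Pi=UCC^{\mathsf T}U^{\mathsf T}A$. The *deflation* of $G$ along $U$ is
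$$G^+=G\,(I-\Pi+UCU^{\mathsf T}).$$
Since $\Pi$ is the $A$-orthogonal projector onto the range of $U$,
$$A^+:=(G^+)^{\mathsf T}HG^+=UU^{\mathsf T}+\big(A-AU(U^{\mathsf T}AU)^{-1}U^{\mathsf T}A\big).$$
So $A^+$ is the identity on the range of $U$, and on $U^\perp$ it is the Schur complement $S$ of $A$. Writing $(\cdot)_\perp$ for compression to $U^\perp$, we have
$$S\preceq A_\perp,\qquad S^{-1}=(A^{-1})_\perp . \tag{4.1}$$
In particular $A^+\succ0$, so $G^+$ is a basis of the same subspace as $G$.

Apply Cauchy's interlacing theorem to the second relation in (4.1). The $i$th largest eigenvalue of $S$ is at most that of $A$, and the $i$th smallest is at least that of $A$. Therefore, for every choice of $U$,
$$\Phi_a(A^+)\le\Phi_a(A)\qquad(a\ge0). \tag{4.2}$$

**Lemma 5.** *Let $0<\eta\le a\le1/10$, $0<p<1$ and $1\le k\le m$. Suppose that the spectrum of $A$ lies in $[1/2,2]$, with at most $k$ eigenvalues outside $I_a$. Put*
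$$\varphi(\lambda)=\frac{(\lambda-\cosh a)^2+\sinh^2a}{2\sinh^2a},$$
*and let $q$ be an integer with $(1+\eta)^q\ge(2m/p)^3\sqrt{2/\eta}$. Let $\Omega$ be an $m\times k$ standard Gaussian matrix, and let $U$ be an orthonormal basis of the range of $\varphi(A)^q\Omega$. Then $\Phi_{a+2\eta}(A^+)=0$ with probability at least $1-p$.*

*Proof.* The polynomial $\varphi$ is positive, so $U$ has $k$ columns almost surely. On $I_a$ we have $\varphi\le1$. Outside $I_{a+\eta}$,
$$|\lambda-\cosh a|\ge\sinh a+\eta\exp(-a-\eta)\ge(1+\eta)\sinh a ,$$
and so $\varphi\ge1+\eta$ there.

Let $E$ be the span of the eigenvectors whose eigenvalues lie outside $I_a$, and put $\kappa=p/(2m)$. In an orthonormal basis of $E$, the restriction of $\Omega^{\mathsf T}$ is a Gaussian matrix with $k$ rows and at most $k$ columns. Each column is within distance $\kappa$ of the span of the others with probability at most $\kappa$. If this happens for no column, then $\|\Omega^{\mathsf T}y\|\ge\kappa\|y\|/\sqrt m$ for all $y\in E$. By Markov's inequality, $\|\Omega\|\le m/\sqrt\kappa$ except with probability $\kappa$. Both estimates hold with probability at least $1-p$, and we assume them.

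Let $v\in U^\perp$ be a unit vector. Write $v=v_0+v_1$ with $v_0\perp E$ and $v_1\in E$. From $\Omega^{\mathsf T}\varphi(A)^qv=0$ we get
$$\frac\kappa{\sqrt m}\,\|\varphi(A)^qv_1\|\le\|\Omega\|\,\|\varphi(A)^qv_0\|\le\frac m{\sqrt\kappa}.$$
Thus $\|\varphi(A)^qv_1\|\le(m/\kappa)^{3/2}\le(2m/p)^3$. By the choice of $q$, the component of $v$ on the eigenvalues outside $I_{a+\eta}$ has squared norm at most $\eta/2$. Both $A$ and $A^{-1}$ have norm at most $2$, so
$$v^{\mathsf T}A^{\pm1}v\le\exp(a+\eta)+\eta\le\exp(a+2\eta).$$
Now apply (4.1). ∎

**4.2. The update schedule.** Let $N\ge2$, and suppose that positive definite $n\times n$ matrices $H_0,\dots,H_{N-1}$ are revealed one at a time. Each may depend on earlier outputs. We assume that
$$\tfrac23H_{t-1}\preceq H_t\preceq\tfrac32H_{t-1},\quad\text{and }H_{t-1},H_t\text{ are joined by a path of length at most }\ell . \tag{4.3}$$
Put $J=\lceil\log_2N\rceil$ and $\eta=\log(1+1/(30J))$. Then $1/(31J)\le\eta\le1/(30J)$. For $t\ge1$, let $j(t)$ be the exponent of $2$ in $t$, and put $j(0)=J$.

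**Algorithm 1** (basis maintenance). *Given a subspace $\mathcal V$ of dimension $m\ge1$, and the numbers $N$ and $\ell>0$.*

1. At time $0$, output an exact basis $G$ for $(\mathcal V,H_0)$, obtained by Cholesky factorization.
2. At time $t\ge1$, put $j=j(t)$ and $A=G^{\mathsf T}H_tG$. Deflate $G$ as in Lemma 5, with a fresh $\Omega$ and
$$a=\big(3(J-j)-2\big)\eta,\qquad k=k_j=\min\{m,\lceil(31J\,2^j\ell)^2\rceil\},\qquad p=\frac1{2N^2}.$$
Output the new $G$.

The matrix $A$ is never formed. It is only applied to blocks of $k$ vectors. The coefficients of $\varphi$ are rational, and we take $q=O(J\log(nN))$.

**Proposition 3.** *Under (4.3), with probability at least $1-1/(2N)$, the output at every time $t$ is $\frac18$-orthonormal for $(\mathcal V,H_t)$. If each $H_t$ is given as a product of $O(1)$ matrices of size $O(n)$, then time $0$ costs $O(M(n))$ operations and time $t\geq1$ costs $O(qM(k_{j(t)}))$.*

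*Proof.* We show by induction that, unless an application of Lemma 5 fails, the output at time $t$ satisfies
$$\Phi_{3(J-j(t))\eta}(G^{\mathsf T}H_tG)=0 . \tag{4.4}$$
This suffices, since $3J\eta\le1/10$ and $I_{1/10}\subset[7/8,9/8]$. Equation (4.4) holds at time $0$.

Let $t\ge1$ and $j=j(t)$. By (4.4) at time $t-1$ and by (4.3), the spectrum of $A$ lies in $[1/2,2]$. Put $b=3(J-j-1)\eta=a-\eta$. Since $j(t-2^j)\ge j+1$, the output at time $t-2^j$ had $\Phi_b=0$.

Since then the matrix $H$ has changed $2^j$ times. Each change increased $\Phi_b$ by at most $\ell$, by Lemma 4. No deflation increased it, by (4.2). Hence $\Phi_b(A)\le2^j\ell$.

Each eigenvalue outside $I_a$ contributes more than $\eta^2$ to $\Phi_b(A)^2$, so there are at most $k_j$ such eigenvalues. The matrix $\Omega$ is independent of the past. Lemma 5 therefore gives (4.4), except with conditional probability $p$. A union bound over $t$ completes the first assertion.

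An update consists of $O(q)$ matrix products of format $(O(n),O(n),k)$, in some order, and two Cholesky factorizations of order $k$. This gives the cost. ∎

## 5. The primal-dual path-following algorithm

The algorithm first moves from the central path of [6] to the weighted path with $\gamma=\sqrt r$. It then decreases $\mu$. Both phases are divided into stages.

- A *weighting stage* that starts at $\gamma_0$ has $N=\lceil40\gamma_0\rceil$ iterations. It raises $\gamma$ to $\min\{2\gamma_0,\sqrt r\}$ in equal increments, with $\mu$ fixed.
- A *reducing stage* has $\gamma=\sqrt r$ and $N=\lceil25\sqrt r\rceil$ iterations. Each of them divides $\mu$ by $1+1/N$.

Throughout any stage, $N\le41\gamma$.

**Algorithm 2** (path-following with maintained bases). *Given a strictly feasible pair $(x_{in},s_{in})$ and $\mu_{in}>0$ satisfying (2.5), and an accuracy $\varepsilon$.*

1. Set $(x,s,\mu,\gamma)=(x_{in},s_{in},\mu_{in},1)$. While $d_1(x,s;\mu)>1/20$, take a step of length $1/10$ along (3.7), using exact bases.
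2. Perform weighting stages until $\gamma=\sqrt r$. Then perform $\lceil\log_2(16/\varepsilon)\rceil$ reducing stages. In each stage, start two new copies of Algorithm 1 with $\ell=41\sqrt n/N$, one for $\mathcal L$ and one for $\mathcal L^\perp$. Iteration $t=0,\dots,N-1$ of the stage is as follows.

   (a) Update $\gamma$ or $\mu$, and put $H_t=\nabla^2f_\gamma(x)$.

   (b) Give $H_t$ to the first copy and $H_t^{-1}$ to the second. Compute (3.7) from their outputs.

   (c) Test whether $\|\Delta_x\|_x\le9/64$ and, if so, whether $d_\gamma(x+\Delta_x,s+\Delta_s;\mu)\le1/20$. If a test fails, use exact bases instead, in this iteration and in the rest of the stage.

   (d) Replace $(x,s)$ by $(x+\Delta_x,s+\Delta_s)$.
3. Output $(x,s)$.

If $\mathcal L$ or $\mathcal L^\perp$ is $\{0\}$, the corresponding copy is omitted and the corresponding direction is zero.

**Theorem 2.** *Let $\mathcal K$ be a homogeneous cone of dimension $n\ge2$ and rank $r$, given by $\tau$ structure constants as in §2.3. Let $0<\varepsilon\le1/2$, and suppose that a strictly feasible pair satisfying (2.4) is given. After the exchange of §2.2, Algorithm 2 has the following properties.*

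1. *It generates only strictly feasible pairs. Almost surely it stops after $O(\sqrt r\log\frac1\varepsilon)$ iterations, with $\langle x,s\rangle\le\varepsilon\langle x_{in},s_{in}\rangle$.*
2. *For every fixed $\zeta>0$, it can be implemented so that the expected number of operations is*
$$O\Big(\big[n^{\omega+\zeta}+\sqrt r\,n^{\omega(1,1,\,1-\log_nr)+\zeta}+\sqrt r\,\tau\big]\log\frac1\varepsilon\Big).$$

*Proof.* *Feasibility and iteration count.* By Lemma 2(1), step 1 takes at most $140$ iterations. In step 2, each iteration begins with $d_\gamma\le1/20$. By Lemma 3, we have $d_\gamma\le1/8$ after (a).

By Lemma 2(2), both tests in (c) are passed whenever the bases are $\frac18$-orthonormal, and in particular when they are exact. So every step taken satisfies both inequalities in (c). The directions lie in $\mathcal L$ and $\mathcal L^\perp$, so all iterates are strictly feasible.

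The lengths of the weighting stages grow geometrically and sum to $O(\sqrt r)$. Each reducing stage has $O(\sqrt r)$ iterations and at least halves $\mu$. By (3.6), the initial gap is at least $r\mu_{in}/4$, and the final gap is at most $4r\mu\le\varepsilon r\mu_{in}/4$. This proves the first assertion.

*The hypothesis (4.3).* The matrix $H_{t+1}$ arises from $H_t$ by a move of $x$ with $\|\Delta_x\|_x\le9/64$, followed possibly by a change of weights. By Theorem 1 and (3.1), the move traces a path of Hessians of length at most
$$\frac{5\sqrt n}\gamma\int_0^1\frac{9/64}{1-9\sigma/64}\,d\sigma=\frac{5\sqrt n}\gamma\log\frac{64}{55}<\frac{0.8\sqrt n}\gamma .$$
The change of weights multiplies each diagonal entry of $D$ by a number in $[1,(1+1/(40\gamma))^2]$. Interpolating $\log D$ linearly in Proposition 2 gives a path of length at most $\sqrt n/(20\gamma)$. The total length is less than $\sqrt n/\gamma\le\ell$.

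The two-sided bound in (4.3) follows from (3.1), because $(64/55)^2(41/40)^2<3/2$. Condition (4.3) is preserved by inversion, so it holds for both copies of Algorithm 1.

*Cost.* By Propositions 1 and 2, each iteration spends $O(n^2+\tau)$ operations outside the computation of bases. This includes writing $H_t$ and $H_t^{-1}$ as products of $O(1)$ matrices.

By Proposition 3, a test fails during a given stage with probability at most $1/N$. The exact bases used after a failure cost $O(NM(n))$. Their expected cost per stage is thus $O(M(n))$.

Consider the updates with $j(t)=j$ in one stage, and put $g=N/2^j$, so that $1<g\le41\sqrt r$. There are at most $g$ such updates, and $k_j=O(J^2n/g^2)$. Write $\min\{g,\sqrt r\}=n^{\sigma/2}$, where $0\le\sigma\le\log_nr$. Up to logarithmic factors, these updates cost $n^{F(\sigma)+\zeta}$ in total, where
$$F(\sigma)=\sigma/2+\omega(1,1,1-\sigma).$$
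The function $F$ is convex, so $F(\sigma)\le\max\{F(0),F(\log_nr)\}$.

There are $O(\log n)$ values of $j$ and $O(\log r+\log\frac1\varepsilon)$ stages. Step 1 costs $O(M(n)+\tau)$. Summing these costs, and starting from a smaller $\zeta$ to absorb the logarithms of $n$, gives the second assertion. ∎

**Corollary 1.** *Under the hypotheses of Theorem 2, the expected number of operations is*
$$O\Big(n^\zeta\big[n^\omega+n^{5/2-\alpha/2}+\sqrt r\,(n^2+\tau)\big]\log\frac1\varepsilon\Big).$$

*Proof.* Let $\sigma=\log_nr$. If $\sigma\ge1-\alpha$, then $n^{F(\sigma)}=n^2\sqrt r$. Otherwise, convexity gives
$$F(\sigma)\le\max\{F(0),F(1-\alpha)\}=\max\{\omega,\,5/2-\alpha/2\}.\qquad∎$$

## 6. Conclusion

Every homogeneous cone has an explicit barrier that is optimal, up to constants, both in its parameter and in the Frobenius variation of its Hessian. Along the central path of this barrier, the Newton systems can share most of their work, with no loss in the order of the iteration bound.

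Three limitations remain.

1. Each iteration multiplies dense matrices by vectors, which accounts for the term $n^2\sqrt r$. For linear programming this term can be removed [14]. We do not know how to remove it for all homogeneous cones.
2. The bound does not exploit a small dimension of $\mathcal L$ or $\mathcal L^\perp$. For such problems, a direct solution of the Newton systems may be cheaper.
3. The analysis counts exact real operations. It says nothing about numerical stability or bit complexity.
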